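# NONSMOOTH SANDWICH THEOREMS WITHOUT AN INTERIOR CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a locally Lipschitz function $h$ on $\mathbf R^n$ satisfy $f\ge h\ge -g$, where $f$ and $g$ are closed proper convex functions. Lewis and Lucchetti proved that, if no hyperplane separates the domains of $f$ and $g$, then some affine function between $f$ and $-g$ has its slope in the closure of the range of the Clarke subdifferential of $h$. We show that it is enough to exclude those separating hyperplanes which are parallel to a half-line in the closure of each domain. Apart from collinear domains and a configuration of opposite half-lines, no weaker condition on the closed domains suffices. We also answer the two remaining questions of Lewis and Lucchetti, both negatively, in every dimension $n\ge3$.

**Key words.** sandwich theorem, Fenchel duality, constraint qualification, recession cone, mean value inequality, Clarke subdifferential

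**AMS subject classifications.** 49J52, 90C46, 52A20

## 1. Introduction

This paper concerns the constraint qualification in nonlinear Fenchel duality. Given closed proper convex functions $f$ and $g$ on $\mathbf R^n$, the slopes of the affine functions between $f$ and $-g$ form the set
$$L=\{y: f^*(y)+g^*(-y)\le0\}.$$
Suppose a locally Lipschitz function $h:\mathbf R^n\to\mathbf R$ also lies between $f$ and $-g$. A sandwich theorem asserts that
$$L\cap \operatorname{cl}(\operatorname{Im}\partial h)\ne\emptyset. \tag{1.1}$$

For bounded domains this is due to Lewis and Ralph [10], who derived it from the mean value inequality of Clarke and Ledyaev [4]. For unbounded domains, the main result of Lewis and Lucchetti [9] gives (1.1) under the condition
$$0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g). \tag{1.2}$$
Their paper ends with three questions. The third, on squeeze theorems, was settled by Borwein and Fitzpatrick [1] in their study of duality inequalities. The first two ask whether (1.2) can be replaced by the relative interior condition of Fenchel duality, or by its dual form. We know of no published answer to these. The more recent multidirectional inequalities in [7, 8] allow lower semicontinuous functions on Banach spaces, but they concern bounded sets.

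Geometrically, (1.2) says that no hyperplane separates the two domains, even weakly. Our main result (Theorem 3.4) proves (1.1) under the following weaker condition on $C=\operatorname{cl}\operatorname{dom}f$ and $D=\operatorname{cl}\operatorname{dom}g$:

> **(S)** No hyperplane separating $C$ and $D$ is parallel both to a half-line in $C$ and to a half-line in $D$.

The domains may therefore be unbounded and disjoint, and no growth condition is imposed on any of the functions. We deduce this from a more general theorem, which also bounds the slope obtained (Theorem 3.3).

We then prove converses. Suppose the directions in which $C$ and $-D$ both recede form a subspace, as happens when $C=D$ or when both sets are affine. Then (1.1) holds for all $f,g,h$ with these closed domains *if and only if* (S) holds or $C\cup D$ lies in a line. With no such proviso, we determine the sets $C$ for which (1.1) needs no assumption on $g$: they are the continuous convex sets of Gale and Klee [6]. Finally, we give counterexamples to the two questions of [9] for $n\ge3$, with $h$ real analytic.

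The proof in [9] truncates $f$ and $g$ and applies the theorem for bounded domains, with (1.2) keeping the resulting slopes bounded. When (1.2) fails, $L$ is empty or unbounded, and this compactness is lost. We work instead in the space of slopes, where a descent flow reduces the problem to Brouwer's theorem.

## 2. Notation and preliminary results

For convex analysis we follow [11]. We write $\Gamma_0$ for the closed proper convex functions on $\mathbf R^n$, $B$ for the closed Euclidean unit ball, $I_A$ for the indicator function of a set $A$, and $\operatorname{bd}A$ for its boundary. The recession cone of a closed convex set $C$ is $\operatorname{rec}C$.

For $p\in\Gamma_0$, let $\operatorname{lip}p(y)\in[0,\infty]$ be the infimum of the numbers $k$ such that $p$ is finite and $k$-Lipschitz near $y$. This function of $y$ is upper semicontinuous, and it is finite exactly on $\operatorname{int}\operatorname{dom}p$. If $\operatorname{lip}p(y)<\rho$, then $\emptyset\ne\partial p(y)\subset\rho B$.

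For locally Lipschitz $h$, the Clarke subdifferential $\partial h$ is upper semicontinuous with nonempty compact convex values. The support function of $\partial h(x)$ is the generalized directional derivative of $h$ at $x$ (see [3, Chapter 2]). We put
$$F=\operatorname{cl}(\operatorname{Im}\partial h).$$

We call $(f,h,g)$ a *sandwich* if $f,g\in\Gamma_0$, the function $h:\mathbf R^n\to\mathbf R$ is locally Lipschitz, and $f\ge h\ge-g$. A *separator* is an affine function $\ell$ with $f\ge\ell\ge-g$. The slopes of the separators form the closed convex set $L$ [9, Proposition 2.1]. Define
$$G(y,a,b)=\langle y,a-b\rangle-f(a)-g(b),\qquad \Delta(y,a,b)=\langle y,a-b\rangle-h(a)+h(b).$$
Then $\Delta\ge G$, and $G$ is concave in $(a,b)$. Moreover, $y\in L$ if and only if $G(y,a,b)\le0$ for all $a$ and $b$. We shall also use the function
$$\kappa(y)=\min\{\operatorname{lip}f^*(y),\ \operatorname{lip}g^*(-y)\}.$$

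For nonempty closed convex sets $C$ and $D$, let
$$W=\{w:\langle w,a-b\rangle\le0\ \text{ for all }a\in C,\ b\in D\}.$$
In this notation, condition (S) reads:
$$\text{for each } w\in W\setminus\{0\},\quad w^\perp\cap\operatorname{rec}C=\{0\}\ \text{ or }\ w^\perp\cap\operatorname{rec}D=\{0\}. \tag{S}$$
When a sandwich is given, $C$ and $D$ denote the closures of $\operatorname{dom}f$ and $\operatorname{dom}g$. Passing from $(f,h,g)$ to $(g,-h,f)$ exchanges $C$ and $D$ and changes the signs of $L$, $F$, and $W$. We refer to this as *symmetry*.

Fenchel's theorem [11, Theorem 31.1] states that $L\neq\emptyset$ whenever $f,g\in\Gamma_0$ satisfy $f\ge-g$ and
$$\operatorname{ri}\operatorname{dom}f\cap\operatorname{ri}\operatorname{dom}g\ne\emptyset. \tag{2.1}$$
Dividing the inequality $G(y_j,a,b)\le0$ by $\|y_j\|$ shows that
$$y_j\in L,\quad \|y_j\|\to\infty,\quad y_j/\|y_j\|\to w\quad\Longrightarrow\quad w\in W. \tag{2.2}$$
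In particular (1.2), which is equivalent to $W=\{0\}$, makes $L$ nonempty and compact.

The following proposition links recession directions to the function $\kappa$.

**PROPOSITION 2.1.** *Let $f\in\Gamma_0$, and let the unit vector $w$ satisfy $\langle w,d\rangle<0$ for all nonzero $d\in\operatorname{rec}(\operatorname{cl}\operatorname{dom}f)$. Then there are $\rho,r,\varepsilon>0$ such that $\rho B$ meets $\operatorname{dom}f$ and $f^*=(f+I_{\rho B})^*$ on the open set*
$$O=\{y:\ \|y\|>r,\ \ \|\,y/\|y\|-w\,\|<\varepsilon\}.$$
*In particular, $\operatorname{lip}f^*\le\rho$ on $O$.*

*Proof.* Fix $a_0\in\operatorname{ri}\operatorname{dom}f$ and $\xi\in\partial f(a_0)$. There are $\rho>\|a_0\|$ and $\varepsilon>0$ such that
$$\langle w,a-a_0\rangle\le-2\varepsilon\|a-a_0\|\quad\text{whenever } a\in\operatorname{dom}f,\ \|a\|>\rho.$$
Otherwise a limit of vectors $(a_j-a_0)/\|a_j-a_0\|$, with $\|a_j\|\to\infty$, would be a unit recession direction $d$ with $\langle w,d\rangle\ge0$.

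Take $r>\|\xi\|/\varepsilon$. For $y\in O$ and $a$ as above,
$$\langle y,a-a_0\rangle-f(a)+f(a_0)\le(\|\xi\|-\varepsilon\|y\|)\|a-a_0\|\le0.$$
So these points $a$ can be omitted from the supremum defining $f^*(y)$. □

## 3. Sandwich theorems

We start from the two closest earlier results.

**THEOREM 3.1** (see [10, Theorem 2]). *If $(f,h,g)$ is a sandwich and both domains lie in a compact convex set $K$, then $L\cap\partial h(x)\ne\emptyset$ for some $x\in K$.*

**THEOREM 3.2** (see [9, Theorem 3.5]). *If a sandwich satisfies (1.2), then $L\cap F\ne\emptyset$.*

Theorems 3.6 and 3.7 of [9], which impose growth conditions, reduce to Theorem 3.2 once $f$ is replaced by a Lipschitz convex function between $f$ and $h$. Another consequence [9, Theorem 3.8] is that
$$h\le q\in\Gamma_0\quad\Longrightarrow\quad F\cap\operatorname{dom}q^*\ne\emptyset. \tag{3.1}$$

To go further we need a topological fact about $h$ alone. Its proof uses the pseudo-gradient construction of nonsmooth critical point theory (see Chang [2]), with the slope as a parameter.

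**PROPOSITION 3.1.** *Let $h:\mathbf R^n\to\mathbf R$ be locally Lipschitz, let $R>0$, and put $\Sigma=\{y:\|y\|=R\}$ and $Z=\Sigma\cup(F\cap RB)$. There are no continuous maps $a,b:Z\to\mathbf R^n$ such that*
$$\Delta(y,a(y),b(y))>0\ \text{ on } Z\qquad\text{and}\qquad\langle y,a(y)-b(y)\rangle>0\ \text{ on }\Sigma.$$

*Proof.* Suppose such maps exist. Extend them continuously to $RB$ by Tietze's theorem. The compact set
$$P=\{y\in RB:\Delta(y,a(y),b(y))\le0\}$$
is disjoint from the closed set $F\cup\Sigma$. We first modify $a$, away from $\Sigma$, so that $P$ becomes empty.

Assume $P\ne\emptyset$. Let $3\delta>0$ be its distance from $F\cup\Sigma$, and let $U=\{y:\operatorname{dist}(y,P)<2\delta\}$. For $(y,x)\in U\times\mathbf R^n$, the compact convex set $\partial h(x)-y$ has distance greater than $\delta$ from the origin. Hence there is a unit vector $v$ with $\langle\xi-y,v\rangle<-\delta$ for all $\xi\in\partial h(x)$. By upper semicontinuity, the same $v$ works in a neighborhood of $(y,x)$. A smooth partition of unity now gives a smooth map $V:U\times\mathbf R^n\to B$ with
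$$\langle\xi-y,V(y,x)\rangle<-\delta\quad\text{for all }\xi\in\partial h(x).$$

Since $V$ is bounded, the flow $\eta(t,y,x)$ of $V(y,\cdot)$ exists for all times, and it is continuous in $(t,y,x)$. Along a trajectory, $h-\langle y,\cdot\rangle$ is locally Lipschitz in $t$, with derivative at most $-\delta$ almost everywhere.

Choose $T>0$ with $\Delta(y,a(y),b(y))+\delta T>0$ on $P$, and put
$$\tau(y)=T\max\{0,\,1-\operatorname{dist}(y,P)/\delta\}.$$
For $y\in RB$, define $\tilde a(y)=\eta(\tau(y),y,a(y))$ if $y\in U$, and $\tilde a(y)=a(y)$ otherwise. Then $\tilde a$ is continuous, it equals $a$ on $\Sigma$, and
$$\Delta(y,\tilde a(y),b(y))\ge\Delta(y,a(y),b(y))+\delta\tau(y)>0\quad\text{on } RB.$$
If $P=\emptyset$, simply take $\tilde a=a$.

Since $\Delta(y,x,x)=0$, the map $X=\tilde a-b$ has no zero in $RB$. By Brouwer's theorem, $y\mapsto-RX(y)/\|X(y)\|$ has a fixed point. This point lies on $\Sigma$ and satisfies $\langle y,X(y)\rangle<0$, a contradiction. □

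We can now prove the general sandwich theorem. As in [4], the argument begins by selecting continuously a pair of points that violates the desired inequality. The additional step is to extend this selection across the part of a large sphere that lies in $L$.

**THEOREM 3.3.** *Let $(f,h,g)$ be a sandwich. Let $y_0\in L$, $a_0\in\operatorname{dom}f$, $b_0\in\operatorname{dom}g$, and $\rho\ge\max\{1,\|a_0\|,\|b_0\|\}$. Let $\Lambda$ be a Lipschitz constant for $h-\langle y_0,\cdot\rangle$ on $5\rho B$, and let*
$$R>3\Lambda+f(a_0)+g(b_0)-\langle y_0,a_0-b_0\rangle.$$
*Suppose $\kappa(y)<\rho$ for every $y\in\operatorname{bd}L$ with $\|y-y_0\|=R$. Then*
$$L\cap F\cap(y_0+RB)\ne\emptyset.$$
*In particular, $L\cap F\neq\emptyset$ whenever $L$ is nonempty and $\kappa$ is bounded on the part of $\operatorname{bd}L$ outside some ball.*

*Proof.* Subtracting $\langle y_0,\cdot\rangle$ from $f$, $h$, and $-g$, we may assume $y_0=0$. Then $f(a)+g(b)\ge0$ for all $a,b$, so
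$$\min\{\Delta(y,a,b),\ \langle y,a-b\rangle\}\ge G(y,a,b). \tag{3.2}$$
Put $\gamma=f(a_0)+g(b_0)\geq 0$, $\Sigma=\{y:\|y\|=R\}$, and $\sigma(y)=\operatorname{dist}(y,L)$. Suppose that $L\cap F\cap RB=\emptyset$. We shall construct maps of the kind excluded by Proposition 3.1.

*Step 1: a neighborhood of $L$.* The open sets
$$Y_1=\{y:\operatorname{lip}f^*(y)<\rho\},\qquad Y_2=\{y:\operatorname{lip}g^*(-y)<\rho\}$$
cover $\Sigma\cap\operatorname{bd}L$. If $y_j\in\Sigma\setminus L$ and $\sigma(y_j)\to0$, then every cluster point of $(y_j)$ lies in $\Sigma\cap\operatorname{bd}L$. Hence, for small $\delta>0$,
$$N=\{y\in\Sigma:\delta\le\sigma(y)\le3\delta\}\subset Y_1\cup Y_2.$$
Take $\delta$ so small that also $\sigma>3\delta$ on the compact set $F\cap RB$. Write $N=N_1\cup N_2$, with $N_i$ a compact subset of $Y_i$.

*Step 2: a selection.* Let $E=\{y\in RB:\sigma(y)\ge\delta\}$. For each $y\in E$ there is a pair $(a_y,b_y)$ with $G(y,a_y,b_y)>0$.

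If $y\in N_1$, replace $a_y$ by an element of $\partial f^*(y)$. This element lies in $\rho B$ and maximizes $\langle y,\cdot\rangle-f$, so the inequality persists. Likewise, if $y\in N_2$, replace $b_y$ by an element of $\partial g^*(-y)\subset\rho B$.

Choose an open neighborhood of $y$ on which $G(\cdot,a_y,b_y)>0$, and which misses each $N_i$ not containing $y$. Combine the pairs by a finite partition of unity on $E$ subordinate to these neighborhoods. Since $G$ is concave in $(a,b)$, we obtain continuous maps $a,b:E\to\mathbf R^n$ with
$$G(y,a(y),b(y))>0\ \text{ on }E,\qquad a(N_1)\subset\rho B,\qquad b(N_2)\subset\rho B. \tag{3.3}$$

*Step 3: extension over the sphere.* Choose continuous functions $s,t:\Sigma\to[0,1]$ and $\chi:\mathbf R^n\to[0,1]$ such that

- $s=1$ where $\sigma\le2\delta$, and $s=0$ where $\sigma\ge3\delta$;
- $t=1$ where $\sigma\le\delta$, and $t=0$ where $\sigma\ge2\delta$;
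- $\chi=1$ on $\rho B$, and $\chi=0$ outside $2\rho B$.

Suppressing the argument $y\in\Sigma$, define
$$a'=(1-t)a+ta_0,\qquad b'=(1-t)b+tb_0,$$
with $(a',b')=(a_0,b_0)$ where $\sigma\le\delta$. Then put
$$\hat a=a'+3\rho s\,\chi(a')\frac yR,\qquad \hat b=b'-3\rho s\,\chi(b')\frac yR.$$
All these maps are continuous on $\Sigma$. A point is moved by the last formulas only if it starts in $2\rho B$, and it then stays in $5\rho B$. Therefore (3.2) gives
$$\min\{\Delta(y,\hat a,\hat b),\ \langle y,\hat a-\hat b\rangle\}\ \ge\ G(y,a',b')+3\rho s(R-\Lambda)\big(\chi(a')+\chi(b')\big). \tag{3.4}$$

We claim the right side is positive on $\Sigma$. Where $t=0$, this follows from (3.3). Where $t>0$, we have $s=1$, and either $\sigma\le\delta$ or $y\in N_1\cup N_2$. In each case at least one of $a',b'$ lies in $\rho B$, so $\chi(a')+\chi(b')\geq 1$. By concavity,
$$G(y,a',b')\ge t\,G(y,a_0,b_0)\ge-2\rho R-\gamma.$$
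The right side of (3.4) is thus at least
$$-2\rho R-\gamma+3\rho(R-\Lambda)=\rho(R-3\Lambda)-\gamma>0.$$

Finally, $s=t=0$ on $F\cap\Sigma$. So setting $(\hat a,\hat b)=(a,b)$ on $F\cap RB$ defines continuous maps on $\Sigma\cup(F\cap RB)$. By (3.2)–(3.4), they contradict Proposition 3.1.

For the last assertion of the theorem, first choose $\rho$ large and then choose $R$ large. □

Under (1.2) the set $L$ is nonempty and compact, so Theorem 3.2 corresponds to the case where the assumption on $\kappa$ is vacuous. We come now to the main result, in which the existence of a separator is part of the conclusion.

**THEOREM 3.4.** *Let $f,g\in\Gamma_0$, and let $h:\mathbf R^n\to\mathbf R$ be locally Lipschitz with $f\ge h\ge-g$. If the closures of $\operatorname{dom}f$ and $\operatorname{dom}g$ satisfy (S), then there is $y\in\operatorname{cl}(\operatorname{Im}\partial h)$ with*
$$f^*(y)+g^*(-y)\le0.$$

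*Proof.* A unit vector $w\in W$ defines a linear function bounded above on $C$ and below on $D$. This function is therefore nonpositive on $\operatorname{rec}C$ and nonnegative on $\operatorname{rec}D$. By (S), Proposition 2.1 applies either to $(f,w)$ or to $(g,-w)$.

Together with (2.2), this shows that every sequence in $L$ tending to infinity has a subsequence on which $\kappa$ is bounded. Hence $\kappa$ is bounded on the part of $L$ outside some ball. By Theorem 3.3, it remains to prove $L\ne\emptyset$.

If $W=\{0\}$, this is Fenchel's theorem. Otherwise fix a unit vector $w\in W$. By symmetry we may assume Proposition 2.1 applies to $(f,w)$, giving $\rho$ and $O$. Choose $m>\rho$ such that $\operatorname{int}(mB)$ meets $\operatorname{ri}\operatorname{dom}g$, and let $k$ be a Lipschitz constant for $h$ on $mB$. The function
$$p(x)=I_{mB}(x)+\inf_{a\in\rho B}\{f(a)+k\|x-a\|\}$$
belongs to $\Gamma_0$, has domain $mB$, and satisfies $f+I_{\rho B}\ge p\ge h\ge-g$. Fenchel's theorem for $p$ and $g$ gives a vector $y$ with
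$$\langle y,a-b\rangle\le f(a)+g(b)\quad\text{for all } a\in\rho B,\ b\in\mathbf R^n.$$
Since $w\in W$, the same inequalities hold for $y+tw$ when $t\ge0$. For large $t$ we have $y+tw\in O$, where $f^*=(f+I_{\rho B})^*$. Hence $y+tw\in L$. □

The alternative used in (S) may vary with $w$. For example, the two nonnegative coordinate half-axes in $\mathbf R^2$ satisfy (S), although each is parallel to a separating line. Note also that (S) always holds when $n=1$.

Taking $f=\sup_Ch+I_C$ and $g=-\inf_Dh+I_D$ gives a Clarke–Ledyaev inequality for two unbounded sets.

**COROLLARY 3.1.** *Let the nonempty closed convex sets $C$ and $D$ satisfy (S). Let $h:\mathbf R^n\to\mathbf R$ be locally Lipschitz, bounded above on $C$, and bounded below on $D$. Then some $y\in\operatorname{cl}(\operatorname{Im}\partial h)$ satisfies*
$$\langle y,b-a\rangle\ge\inf_Dh-\sup_Ch\quad\text{for all }a\in C,\ b\in D.$$

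Theorem 3.3 also applies in situations where (S) fails.

**THEOREM 3.5.** *Suppose a sandwich satisfies (2.1) and*
$$\operatorname{bd}L\subset\operatorname{int}(\operatorname{dom}f^*)\cup\operatorname{int}(-\operatorname{dom}g^*).$$
*Then $L\cap F\ne\emptyset$. In particular, (2.1) suffices if one of $f^*,g^*$ is finite everywhere.*

*Proof.* By Fenchel's theorem, $L\ne\emptyset$. Let $x_0$ belong to both domains, and let $M$ be the span of $\operatorname{dom}f-\operatorname{dom}g$. Both domains lie in $x_0+M$, so for $z\in M^\perp$,
$$f^*(y+z)=f^*(y)+\langle z,x_0\rangle,\qquad g^*(-y-z)=g^*(-y)-\langle z,x_0\rangle.$$
Thus $L$ and $\kappa$ are invariant under translation by $M^\perp$.

By (2.1), the origin lies in $\operatorname{ri}(\operatorname{dom}f-\operatorname{dom}g)$, so $W\cap M=\{0\}$. By (2.2), the set $L\cap M$ is compact. The upper semicontinuous function $\kappa$ is finite on the compact set $M\cap\operatorname{bd}L$, so it is bounded there, and hence on all of $\operatorname{bd}L$. Apply Theorem 3.3. □

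The last result of this section treats a degenerate case, which is needed for the characterization in section 4.

**THEOREM 3.6.** *If $(f,h,g)$ is a sandwich and $\operatorname{dom}f\cup\operatorname{dom}g$ lies in a line, then $L\cap F\ne\emptyset$.*

*Proof.* After a translation, the line is $\mathbf Rd$ for a unit vector $d$. Put $f_1(s)=f(sd)$, define $g_1$ and $h_1$ similarly, and let $L_1\subset\mathbf R$ be the set of slopes of separators of $f_1$ and $-g_1$. Then $L=\{y:\langle y,d\rangle\in L_1\}$.

The set $J=\operatorname{Im}\partial h_1$ is an interval, since $\partial h_1$ is upper semicontinuous with interval values. By the chain rule [3, Theorem 2.3.10], we have $J\subset\{\langle y,d\rangle:y\in F\}$. We may therefore assume $J\cap L_1=\emptyset$.

Theorem 3.4 with $n=1$ gives $p\in L_1\cap\operatorname{cl}J$. Replacing $d$ by $-d$ if necessary, we have $J\subset(p,\infty)$. Let $\ell$ be a separator of $f_1$ and $-g_1$ with slope $p$, and put $k=h_1-\ell$. By Lebourg's mean value theorem [3, Theorem 2.3.7], the difference quotients of $k$ have a positive lower bound on each bounded interval.

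Suppose $k$ is unbounded both above and below. Then $k(s_0)=0$ for some $s_0$. The convex function $f_1-\ell\ge\max\{k,0\}$ tends to $\infty$ as $s\to\infty$, so it grows at least linearly there. Combining this with the bound on the difference quotients of $k$, we get, for small $\varepsilon>0$,
$$f_1(s)-\ell(s)\ge\varepsilon(s-s_0)\quad\text{for all } s.$$
In the same way, $g_1(s)+\ell(s)\ge\varepsilon(s_0-s)$ for all $s$ when $\varepsilon$ is small. Hence $[p,p+\varepsilon]\subset L_1$, contradicting $J\cap L_1=\emptyset$.

So $k$ is bounded on one side. If $k\le c$, apply (3.1) to the function $q$ equal to $\ell(s)+c$ at $sd$ and to $\infty$ off the line. This gives $y\in F$ with $\langle y,d\rangle=p$, so $y\in L$. If $k$ is bounded below, argue in the same way with $-h$ and $-\ell$. □

## 4. Converse theorems

Let $C$ and $D$ be nonempty closed convex subsets of $\mathbf R^n$. We say $(C,D)$ has the *sandwich property* if $L\cap F\ne\emptyset$ for every sandwich with $\operatorname{cl}\operatorname{dom}f=C$ and $\operatorname{cl}\operatorname{dom}g=D$. By Theorems 3.4 and 3.6, this holds under (S) and for collinear sets. We now examine how far these conditions are necessary.

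For domains lying in a common hyperplane, we need a function whose gradient can have a small tangential part only if it has a large normal part.

**PROPOSITION 4.1.** *There is a real analytic function $H:\mathbf R^3\to\mathbf R$ such that*
$$H(u_1,u_2,0)=3e^{-u_2}-3e^{-u_1}$$
*and whose gradient takes its values in the closed set*
$$Q=\{\eta\in\mathbf R^3:\ \eta_1\ge0\ge\eta_2,\ \ (\eta_1-\eta_2)\eta_3\ge1\}.$$

*Proof.* Put
$$\psi(\tau)=\tau+\sqrt{1+\tau^2},\qquad\varphi(s,v)=e^{-s}\big(\psi(ve^{2s})-4\big).$$
Then $\varphi(s,0)=-3e^{-s}$. Writing $\tau=ve^{2s}$, the partial derivatives are
$$\varphi_v=e^s\psi'(\tau),\qquad \varphi_s=e^{-s}\big(4-\psi(\tau)+2\tau\psi'(\tau)\big).$$
We have $\psi'=\psi/\sqrt{1+\tau^2}>0$. If $\tau\le0$, then $|\tau\psi'|\le\psi\le1$. If $\tau\ge0$, then $\psi'\ge1$ and $\psi\le1+2\tau$. It follows that $\varphi_s\ge e^{-s}$ and $\varphi_v>0$ everywhere, and that $\varphi_v\ge e^s$ when $v\ge0$.

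Define $H(u_1,u_2,v)=\varphi(u_1,v)-\varphi(u_2,-v)$. Its gradient $\eta$ satisfies
$$\eta_1\ge e^{-u_1},\qquad-\eta_2\ge e^{-u_2},\qquad\eta_3\ge\min\{e^{u_1},e^{u_2}\},$$
the last because one of $v,-v$ is nonnegative. Hence $\eta\in Q$. □

**THEOREM 4.1.** *Let $C$ and $D$ be nonempty closed convex sets whose union does not lie in a line. Suppose there are $w\in W\setminus\{0\}$ and unit vectors $d,d'$ with*
$$d\in w^\perp\cap\operatorname{rec}C,\qquad d'\in w^\perp\cap\operatorname{rec}D,\qquad d'\ne-d. \tag{4.1}$$
*Then there is a sandwich with $\operatorname{dom}f=C$, $\operatorname{dom}g=D$, and $h$ real analytic, for which $L\cap F=\emptyset$.*

*Proof.* Call $(w,d,d')$ *admissible* if it is as in the statement. We distinguish two cases.

(i) *For some admissible triple, $\langle w,\cdot\rangle$ is not constant on $C\cup D$.* Here we adapt [9, Example 2.4]. Choose $\alpha$ so that $v(x)=\langle w,x\rangle-\alpha$ is nonpositive on $C$ and nonnegative on $D$. By symmetry we may assume $v(b_0)>0$ for some $b_0\in D$. Put $u(x)=\langle d+d',x\rangle$, so that
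$$u(d)=u(d')=1+\langle d,d'\rangle>0.$$
Define
$$f=I_C,\qquad h=v(1+u^2),\qquad g=I_D+1+\sup_{0<\lambda\le1}(-\lambda u-v/\lambda).$$
The function $g$ is closed and convex, and it is finite on $D$ because $g\le1+|u|$ there. Clearly $h\le f$. The choice $\lambda=1/(1+u^2)$ shows $-g\le h$.

Every $y\in F$ lies in the span of $d+d'$ and $w$, so $\langle y,d\rangle=\langle y,d'\rangle$. Now let $\ell$ be a separator with slope $y$. Since $\ell\le0$ on $C$, we have $\langle y,d\rangle\le0$. Along the half-line $b_0+td'$, the function $v$ is a positive constant and $u\to\infty$, so for large $t$,
$$\ell\ge-g\ge2\sqrt{uv}-1\to\infty.$$
Thus $\langle y,d'\rangle>0$, and $y\notin F$.

(ii) *For every admissible triple, $\langle w,\cdot\rangle$ is constant on $C\cup D$.* Fix one such triple, and choose $\alpha$ so that $v=\langle w,\cdot\rangle-\alpha$ vanishes on $C\cup D$. Let $M$ be the subspace parallel to the affine hull of $C\cup D$. Then $\dim M\ge2$, $w\perp M$, and $d,d'\in M$. Choose linearly independent $z_1,z_2\in M$ as follows.

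- If $d\ne d'$, then $d$ and $d'$ are independent. Require $\langle z_1,d\rangle=\langle z_2,d'\rangle=1$ and $\langle z_1,d'\rangle=\langle z_2,d\rangle=0$.
- If $d=d'$, require $\langle z_1,d\rangle=\langle z_2,d\rangle=1$.

With $u_i=\langle z_i,\cdot\rangle$, define
$$f=3e^{-u_2}+I_C,\qquad h=H(u_1,u_2,v),\qquad g=3e^{-u_1}+I_D.$$
By Proposition 4.1, this is a sandwich. Since $z_1,z_2,w$ are independent and $Q$ is closed, every $y\in F$ has the form
$$y=\eta_1z_1+\eta_2z_2+\eta_3w,\qquad\eta\in Q.$$
In particular $(\eta_1,\eta_2)\ne(0,0)$. Suppose such a $y$ is the slope of a separator $\ell$.

If $d\ne d'$, then $f$ is constant on half-lines in $C$ with direction $d$, and $g$ is constant on half-lines in $D$ with direction $d'$. Hence $\eta_1=\langle y,d\rangle\le0$ and $\eta_2=\langle y,d'\rangle\ge0$. Since $\eta\in Q$, this forces $\eta_1=\eta_2=0$, a contradiction.

If $d=d'$, then for $a\in C$ and $b\in D$ we have, as $t\to\infty$,
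$$\ell(a)+t\langle y,d\rangle\le f(a+td)\to0,\qquad \ell(b)+t\langle y,d\rangle\ge-g(b+td)\to0.$$
Thus $\langle y,d\rangle=0$ and $\ell(a)\le0\le\ell(b)$. So $y\in W\setminus\{0\}$, and $(y,d,d)$ is admissible. But the projection $\eta_1z_1+\eta_2z_2$ of $y$ onto $M$ is nonzero, so $\langle y,\cdot\rangle$ is not constant on $C\cup D$. This contradicts the assumption of case (ii). □

**COROLLARY 4.1.** *Let $C$ and $D$ be nonempty closed convex sets such that $\operatorname{rec}C\cap(-\operatorname{rec}D)$ is a subspace. Then $(C,D)$ has the sandwich property if and only if (S) holds or $C\cup D$ lies in a line.*

*In particular, $(C,C)$ has the sandwich property if and only if $C$ has nonempty interior, is bounded, or lies in a line.*

*Proof.* Sufficiency is given by Theorems 3.4 and 3.6. If (S) fails, there are $w,d,d'$ satisfying (4.1), except that possibly $d'=-d$. In that event $d$ belongs to the subspace $\operatorname{rec}C\cap(-\operatorname{rec}D)$. So does $-d$, and we may replace $d'$ by $d$. Theorem 4.1 now gives necessity.

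When $D=C$, the subspace assumption holds and $W=(C-C)^\perp$ is orthogonal to $\operatorname{rec}C$. So (S) holds exactly when $W=\{0\}$ or $\operatorname{rec}C=\{0\}$. □

The unilateral version needs no side assumption.

**COROLLARY 4.2.** *For a nonempty closed convex set $C$, the following are equivalent:*

(a) *$L\cap F\ne\emptyset$ for every sandwich with $\operatorname{cl}\operatorname{dom}f=C$;*

(b) *$w^\perp\cap\operatorname{rec}C=\{0\}$ for every $w\ne0$ with $\sup_C\langle w,\cdot\rangle<\infty$.*

*Proof.* Condition (b) implies (S) for every $D$, so it implies (a). If (b) fails for $w$, take a unit vector $d\in w^\perp\cap\operatorname{rec}C$. Then $n\ge2$, and Theorem 4.1 applies with $d'=d$ and $D=\{x:\langle w,x\rangle\ge\sup_C\langle w,\cdot\rangle\}$. □

Condition (b) says that the barrier cone of $C$, with the origin removed, is open. These are the continuous convex sets of Gale and Klee [6], which include compact convex sets and solid paraboloids. For their role in the duality theory of convex programs, see Ernst and Volle [5].

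## 5. Final remarks

We return to the questions of [9]. Question 1 there asks whether (2.1) implies (1.1). For $n\le2$ the answer is yes: under (2.1), either (1.2) holds or the domains are collinear, and then Theorem 3.6 applies. For $n\ge3$ the answer is no.

**EXAMPLE 5.1.** Let $n\ge3$ and $C=\{x:x_3=\dots=x_n=0\}$. With $H$ as in Proposition 4.1, put
$$f(x)=3e^{-x_2}+I_C(x),\qquad h(x)=H(x_1,x_2,x_3),\qquad g(x)=3e^{-x_1}+I_C(x).$$
This is a sandwich whose domains are the same plane, so (2.1) holds. On that plane $f$ does not depend on $x_1$, and $g$ does not depend on $x_2$. Hence every $y\in L$ has $y_1=y_2=0$. On the other hand, every $y\in F$ has $(y_1-y_2)y_3\ge1$.

Question 2 of [9] asks whether (1.1) follows from
$$\operatorname{ri}(\operatorname{dom}f^*)\cap\operatorname{ri}(-\operatorname{dom}g^*)\ne\emptyset. \tag{5.1}$$
For $n\ge3$ it does not, even if both conjugates are finite everywhere and $h$ is a polynomial.

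**EXAMPLE 5.2.** For $(u,t)\in\mathbf R^2\times\mathbf R$, put $c(t)=(1-t,t)$, $r=1+\|u\|^2$, and
$$h(u,t)=r\langle c(t),u\rangle-t.$$
Let $f=u_1^2/8-1$ on the line $\{u_2=0,\ t=1\}$ and $g=u_2^2/8$ on the line $\{u_1=0,\ t=0\}$, both functions being $\infty$ elsewhere. Since $h=-1$ on the first line and $h=0$ on the second, this is a sandwich. The conjugates are
$$f^*(p,s)=2p_1^2+s+1,\qquad g^*(p,s)=2p_2^2,$$
so $L=\{(p,s):2\|p\|^2+s+1\le0\}$.

Now let $(p,s)=\nabla h(u,t)$. Then $\langle p,c\rangle=r\|c\|^2+2\langle c,u\rangle^2$ and $\|c\|^2\ge1/2$, whence $2\|p\|^2\ge r^2$. Also
$$s+1=r(u_2-u_1)\ge-\sqrt2\,r\|u\|\ge-r^2/\sqrt2.$$
Thus $2\|p\|^2+s+1\ge1-1/\sqrt2$ on $F$, and $L\cap F=\emptyset$. For $n>3$, keep the same two lines in $\mathbf R^3\times\{0\}$ and let $h$ be independent of the extra variables.

Two points remain unsettled.

*Question 1.* Our results decide the sandwich property except in one configuration: $C\cup D$ is not collinear, (S) fails, and for every $w$ at which it fails the cones $w^\perp\cap\operatorname{rec}C$ and $w^\perp\cap\operatorname{rec}D$ are opposite half-lines. Which of these pairs have the property?

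*Question 2.* Does (5.1) imply (1.1) when $n=2$?
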